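\documentclass[final,times,authoryear,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{An Impossibility Theorem for Simultaneous Route and Departure Choice Dynamic User Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existence of dynamic user equilibrium (DUE) with route and departure time choice can be proved with little knowledge of the arc dynamics. We ask whether some choice of dynamics also gives uniqueness, a monotone delay operator, or efficient computation. The answer is no for every first-in-first-out link model that has finite capacity and returns to free flow in light traffic. Given any nonempty set of route patterns, we construct one acyclic network on which every equilibrium displays one of these patterns. Every pattern occurs, provided the link model has equilibria on all networks. The same network serves all models that obey a common delay bound, and all travelers have the same prescribed arrival penalty and target time. Consequently, no such model guarantees both existence and uniqueness of equilibrium costs. None has a continuous delay operator that is quasimonotone, or has a Minty solution, on all networks. For each of them, finding an approximate DUE is PPAD-hard.
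\end{abstract}

\end{frontmatter}

\section{Introduction}

A \textit{simultaneous route-and-departure choice} (SRDC) \textit{dynamic user equilibrium} (DUE) is a traffic pattern in which nobody gains by changing path or departure time. \cite{Friesz1993} expressed it as a variational inequality whose operator comes from a network loading model. \cite{HFY} studied existence without fixing that model. Their argument rests on the \textit{first-in-first-out} (FIFO) rule, finite exit capacities, a slope condition on the arrival penalty, and continuity of the delay operator.

In static assignment with increasing link costs, existence comes with three more properties \citep{BMW}:
\begin{enumerate}
\item equilibrium costs are unique;
\item the cost operator is monotone; and
\item equilibria can be computed by convex programming.
\end{enumerate}
One may hope that a well chosen dynamic link model retains some of them. We show that FIFO and finite capacity, together with a mild upper bound on delay, exclude all three.

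\subsection{Uniqueness and computation of the DUE}

The known positive results restrict the network. Uniqueness theorems are available for a single bottleneck \citep{Lindsey} and for route choice with point queues and one origin-destination (O-D) pair \citep{CCL,OSV}. Point-queue delays are monotone when each route has one bottleneck \citep{Mounce}.

The known counterexamples fix the dynamics. For point queues, \cite{MS} show that monotonicity can fail, and \cite{Iryo} finds multiple route choice equilibria. \cite{Daganzo} finds multiple equilibria caused by spillback. These examples leave open whether another model behaves better, and monotonicity has been studied for other travel time functions \citep{PR}. The question matters for computation. The convergence theorems tabulated by \cite{HEF} and \cite{TGSV} all assume some generalized monotonicity, such as pseudomonotonicity or solvability of the dual (Minty) inequality \citep{HFSL}. We know of no earlier negative result that holds regardless of the arc dynamics.

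\subsection{Main results and the role of departure time choice}

We call a link model \textit{admissible} if it satisfies the inequalities \textbf{A2} and \textbf{A3} of Section \ref{secdnl}. Examples are the Vickrey model, with or without a capacity drop, the link delay model, and the kinematic wave model with any concave fundamental diagram. For every admissible model, and every arrival penalty satisfying the assumption \textbf{A1} of Section \ref{secdue}, we prove the following.
\begin{enumerate}
\item If equilibria always exist, then the set of equilibrium route patterns of $n$ designated O-D pairs can be \textit{any} nonempty subset of $\{0,1\}^n$. Equilibrium costs can differ by any prescribed margin (Theorem \ref{thmmain}).
\item If the delay operator is always continuous, then on some network it is not quasimonotone and has no Minty solution (Theorem \ref{thmminty}).
\item Finding a DUE within a fixed tolerance is PPAD-hard (Theorem \ref{thmppad}).
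\end{enumerate}
The first result parallels the theorem of \cite{MasColell} on equilibrium price sets. The third gives a precise form to a remark of \cite{HFY} that existence proofs for DUE all rely on Brouwer's theorem: under any admissible dynamics, finding a DUE is at least as hard as finding an approximate Brouwer fixed point.

The proof lets platoons signal to each other through their timing, in the spirit of the billiard-ball computer of \cite{FT}. There are two obstacles. The dynamics are unknown, so platoons disperse unpredictably. Also, travelers choose when to leave, so no timetable can be imposed on them. We overcome both with the equilibrium condition itself. As \cite{Vickrey} observed, the shape of a rush hour is set by preferences, and an uncongested alternative fixes its level. A group of ordinary commuters therefore produces a delay at a known time under every admissible model. Chains of such groups keep the remaining travelers on schedule. The bound of \cite{HFY} on equilibrium departure rates shows that few travelers escape this schedule.

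\subsection{Organization}

Section \ref{secprel} collects definitions and cited results. Section \ref{secdue} states the equilibrium problem. Section \ref{secdnl} introduces admissible models and discusses existence. Section \ref{secmain} constructs the networks and proves the three theorems.

\section{Mathematical preliminaries}\label{secprel}

Let $\Psi$ map a convex subset $\Lambda$ of a Hilbert space into that space. The variational inequality asks for $h\in\Lambda$ with $\langle\Psi(h),g-h\rangle\ge0$ for all $g\in\Lambda$. It has a solution if $\Lambda$ is nonempty and compact and $\Psi$ is continuous \citep{Browder}.

\begin{definition}\textbf{(Generalized monotonicity)}
The operator $\Psi$ is \textit{quasimonotone} if $\langle\Psi(h),g-h\rangle>0$ implies $\langle\Psi(g),g-h\rangle\ge0$. A point $g\in\Lambda$ is a \textit{Minty solution} if $\langle\Psi(h),g-h\rangle\le0$ for all $h\in\Lambda$.
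\end{definition}

\noindent Monotone and pseudomonotone operators are quasimonotone. Our networks will realize the following finite objects.

\begin{definition}\textbf{(Switching system)}
A switching system has finitely many \textit{choosers}. Chooser $j$ has two \textit{branches}, a main road $j^+$ and a detour $j^-$, and a set $I(j)$ of at most two branches of other choosers. The sets $I(j)$ are pairwise disjoint. A \textit{pure solution} selects one branch of each chooser so that $j^+$ is selected exactly when all branches in $I(j)$ are selected.
\end{definition}

PPAD is the complexity class for which finding an approximate Brouwer fixed point is complete \citep{Papa}.

\begin{definition}\textbf{(Pure-Circuit)}
An instance consists of nodes and gates. The nodes of a gate are distinct, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to these rules.
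\begin{itemize}
\item A NOT gate has one input and a NOR gate has two. The output is $1$ if all inputs are $0$, and is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{definition}

\begin{theorem}\label{thmpc}
Pure-Circuit is PPAD-complete, even if each node is an input of exactly one gate.
\end{theorem}
\begin{proof}
This is Corollary 2.3 of \cite{DFHM}.
\end{proof}

\section{Continuous-time dynamic user equilibrium}\label{secdue}

A \textit{network} is a finite acyclic directed graph with arc capacities $M_a>0$ and a set $\mathcal W$ of O-D pairs with demands $Q_\kappa>0$. Every arc has free flow time $1$, so a long road is a chain of arcs. Pair $\kappa$ may use the nonempty set $\mathcal P_\kappa$ of \textit{all} paths joining its origin to its destination. With $\mathcal P=\bigcup_\kappa\mathcal P_\kappa$, the feasible departure rates are
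\[
\Lambda=\Big\{h\in\big(\mathcal L^2_+[t_0,t_f]\big)^{|\mathcal P|}:\ \sum_{p\in\mathcal P_\kappa}\int_{t_0}^{t_f}h_p(t)\,dt=Q_\kappa\quad\forall\kappa\in\mathcal W\Big\}.
\]
As in \cite{HFY}, the horizon is taken large. Each statement below refers to all horizons containing some bounded interval that depends on the network.

A \textit{loading} of $h$ gives each arc a nondecreasing exit time function $\tau_a:\R\to\R$. Composing these along a path $p$ gives the arrival time $\tau_p(t)$. The effective delay, or cost, is
\begin{equation}\label{cost}
\Psi_p(t,h)=\tau_p(t)-t+\mathcal F\big(\tau_p(t)-T_A\big).
\end{equation}
All travelers share the target time $T_A$ and the penalty $\mathcal F$, which is fixed throughout and satisfies the following assumption.

\medskip
\noindent\textbf{A1.} The function $\mathcal F:\R\to[0,\infty)$ is continuous and tends to $\infty$ as $|y|\to\infty$. For some rational $\Delta>0$, the function $\psi(y)\doteq y+\mathcal F(y)$ satisfies $\psi(y')-\psi(y)\ge\Delta(y'-y)$ whenever $y<y'$.
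\medskip

\noindent The slope condition is that of \cite{HFY}. It holds for the usual piecewise linear penalty when a minute of earliness costs less than a minute of travel.

A \textit{trip} is a path together with a departure time in $(t_0,t_f]$, whether or not anyone makes it. Let $v_\kappa$ be the infimum of the cost over the trips of pair $\kappa$. Since $\Psi_p(t,h)+t$ is nondecreasing in $t$, this is also the essential infimum.

\begin{definition}\textbf{(Exact and approximate DUE)}
For $\eps\ge0$, a vector $h\in\Lambda$ is an \textit{$\eps$-DUE} if
\begin{equation}\label{gap}
\sum_{p\in\mathcal P_\kappa}\int_{t_0}^{t_f}\big(\Psi_p(t,h)-v_\kappa\big)h_p(t)\,dt\le\eps\qquad\forall\kappa\in\mathcal W.
\end{equation}
A DUE is a $0$-DUE. A trip of pair $\kappa$ is \textit{cheap} if it costs at most $v_\kappa+1$.
\end{definition}

\noindent The DUEs are the solutions of the variational inequality for $\Psi$ on $\Lambda$ \citep{Friesz1993}. In an $\eps$-DUE, each pair sends volume at most $\eps$ on trips that are not cheap.

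\section{The dynamic network loading}\label{secdnl}

\subsection{Admissible models}

Let $U_a(t)$ be the volume that has entered arc $a$ by time $t$. A \textit{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(y)\to0$ as $y\to0$. A loading is \textit{$\omega$-admissible} if every arc satisfies the next two assumptions.

\medskip
\noindent\textbf{A2.} (FIFO and capacity) For all $s<t$,
\[
\tau_a(t)\ge t+1,\qquad\tau_a(t)\ge\tau_a(s)+\frac{U_a(t)-U_a(s)}{M_a}.
\]

\noindent\textbf{A3.} (Return to free flow) For all $-\infty\le s<t$, with $\tau_a(-\infty)=-\infty$ and $U_a(-\infty)=0$,
\[
\tau_a(t)\le\max\{\tau_a(s),t\}+1+\omega\Big(\frac{U_a(t)-U_a(s)}{M_a}\Big).
\]

To interpret \textbf{A3}, imagine holding back the vehicles that enter during $(s,t]$ until all of them have arrived and all earlier vehicles have left. They are then released onto the empty arc, where $\omega$ bounds their delay. The assumption says that actual traffic does no worse. The modulus may grow arbitrarily fast.

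A \textit{link model} is a rule that computes $\tau_a$ from $M_a$ and $U_a$. Applied in topological order, it loads every network. It is \textit{admissible} if, for some $\omega$, all its loadings are $\omega$-admissible. We assume no continuity, comparison principle or time invariance.

\begin{lemma}\label{lembasic}
In an $\omega$-admissible loading, each $U_a$ is continuous and the following hold.
\begin{itemize}
\item[(a)] At most $M_ab$ vehicles leave $a$ during a closed interval of length $b$.
\item[(b)] If volume $q$ enters $a$ during $[s,s']$, then $\tau_a(t)\ge s+1+q/M_a$ for $t\ge s'$.
\item[(c)] If $U_a(t)\le q$, then $\tau_a(t)\le t+1+\omega(q/M_a)$.
\item[(d)] Suppose all paths of an O-D pair end with arc $a$. Then its cheap trips departing in an interval of length $b$ carry volume at most $M_a(b+1)/\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
If $U_a$ is continuous, \textbf{A2} gives (a). Continuity and (a) therefore follow together, in topological order. Statements (b) and (c) are immediate from \textbf{A2} and \textbf{A3}. For the trips in (d), the quantity $\psi(\tau_p(t)-T_A)=\Psi_p(t,h)+t-T_A$ stays in an interval of length $b+1$. By \textbf{A1}, their arrival times lie in an interval of length $(b+1)/\Delta$, and (a) applies.
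\end{proof}

\noindent Part (d) is the departure rate bound of \cite{HFY}, adapted to approximate equilibria.

\subsection{Examples}

Call a link model \textit{continuous} if each $\tau_a$ is continuous and uniform convergence of $U_a$ implies uniform convergence of $\tau_a$.

\medskip
\noindent\textbf{Point queues and kinematic waves.} Let $g$ be continuous and concave, with $g(0)=1$ and $g(y)-y$ nondecreasing. Put
\[
\tau_a(t)=\sup_{s'\le t}\Big\{s'+g\Big(\frac{U_a(t)-U_a(s')}{M_a}\Big)\Big\}.
\]
The choice $g(y)=1+y$ gives the Vickrey model. This is also the Lax--Hopf formula for a kinematic wave road with a concave fundamental diagram and an entrance queue \citep{BH}, with $M_a$ proportional to the number of lanes. Assumption \textbf{A2} holds because $g(y)-y$ is nondecreasing. Splitting the supremum at $s$ and using the subadditivity of $g-1$ gives \textbf{A3} with $\omega=g-1$. The model is continuous because $g$ is.

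\medskip
\noindent\textbf{The link delay model} \citep{Friesz1993}. Here $\tau_a(t)=t+1+(U_a(t)-W_a(t))/M_a$, where $W_a$ is the cumulative exit count. If $W_a$ is $M_a$-Lipschitz up to some time, then \textbf{A2} holds up to that time, so $W_a$ is $M_a$-Lipschitz for one more unit of time. This proves \textbf{A2} by induction. Of the vehicles that entered by time $s$, at most $M_a\max\{\tau_a(s)-t,0\}$ remain at time $t$. Hence \textbf{A3} holds with $\omega(y)=y$. Continuity follows by the same induction, since uniform convergence of $U_a$ and $\tau_a$ up to time $t$ gives that of $W_a$ up to time $t+1$.

\medskip
\noindent\textbf{Capacity drop.} Let a nonempty point queue discharge at a rate between $\rho M_a$ and $M_a$, where $\rho>0$ and any rule may set the rate. This model is admissible with $\omega(y)=y/\rho$.

\begin{remark}
The results also apply to the link transmission model with spillback, as formulated in \cite{HEF}. In our networks every origin has no incoming arc and one outgoing arc. Replace each arc $a$ by a wide link followed by a link of capacity $M_a$, each of free flow time $1/2$. Give the wide links capacity above $\sum_aM_a$ and storage above the total demand. No supply then binds at a merge or diverge, and path delays equal those of the Vickrey model.
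\end{remark}

\subsection{Existence}

A link model is \textit{$\eps$-solvable} if it has an $\eps$-DUE on every network, and \textit{solvable} if this holds with $\eps=0$. The next proposition records what the argument of \cite{HFY} yields. Their last step passes to a weak limit, which needs more than the norm continuity they assume. Weak continuity is used in this way by \cite{ZM}, \cite{BH} and \cite{CCL}.

\begin{proposition}\label{propexist}
Consider an admissible link model.
\begin{itemize}
\item[(i)] If $\Psi$ is $\mathcal L^2$-continuous on every network, the model is $\eps$-solvable for all $\eps>0$.
\item[(ii)] If the model is continuous, it is solvable.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lembasic}(c), travel times are bounded independently of $h$ and the horizon. Thus trips departing in $[T_A-1,T_A+1]$ cost at most some $C$. On a large horizon, trips departing in $[t_0,t_0+1]$ cost more than $C$.

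Divide the horizon into cells of length $\delta\le1$. Solve the variational inequality on the compact set of feasible flows that are constant on cells. The solution $h^\delta$ uses only paths and cells that attain the least average cost $\lambda_\kappa\le C$ of their O-D pair. In particular, it avoids the first cell. Since $\Psi_p+t$ is nondecreasing, comparison with the preceding cell gives $v_\kappa\ge\lambda_\kappa-2\delta$. The left side of \eqref{gap} is therefore at most $2\delta Q_\kappa$. This proves (i).

For a continuous model, weak convergence of $h$ implies uniform convergence of $\Psi$. To see this, proceed in topological order. If the upstream exit time functions converge uniformly, then the distribution of entry times into $a$ converges weakly. Its limit has no atoms, so $U_a$ converges uniformly, and hence so does $\tau_a$.

Suppose $h^\delta_p=\eta>0$ on a cell starting at $s$, and let $M$ be the capacity of the last arc of $p$. On that cell, $\tau_p(t)-\tau_p(t-\delta)\ge\eta(t-s)/M$. The average cost thus exceeds that of the preceding cell by at least $\Delta\eta\delta/(2M)-\delta$, which forces $\eta\le2M/\Delta$. A sequence of the $h^\delta$ with $\delta\to0$ therefore converges weakly in $\Lambda$. Passing to the limit in \eqref{gap} proves (ii).
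\end{proof}

\section{Multiplicity and complexity of the DUE}\label{secmain}

Fix a modulus $\omega$. In Sections \ref{secrush}--\ref{secreal}, $h$ is an $\eps$-DUE with $\eps\le1$ under an $\omega$-admissible loading. All capacities and demands are chosen rational. We set the clock so that $T_A$ is the integer specified in Section \ref{secnet}.

Each O-D pair will have a scheduled departure time $t_\kappa$, which is only a reference point. For a trip, write $x=t-t_\kappa$ and $y=\tau_p(t)-T_A$. Subtracting the constant $T_A-t_\kappa$ from \eqref{cost} leaves the \textit{reduced cost}
\begin{equation}\label{reduced}
\psi(y)-x=y-x+\mathcal F(y).
\end{equation}
Its infimum is denoted by $\hat v_\kappa$.

A \textit{connector} of length $n$ is a chain of $n$ arcs used by a single O-D pair $\kappa$, with a capacity $M$ such that $n\,\omega(Q_\kappa/M)\le1$. Crossing it takes between $n$ and $n+1$ units of time.

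\subsection{Delays produced by equilibrium behavior}\label{secrush}

Choose an integer $V_0\ge\psi(2)+2$. Choose an integer $R\ge1$ such that $\mathcal F(y)\le V_0+\psi(2)+1$ implies $|y|\le R$. Put $w=R+3$.

Let $c\le T_A-2$ be an integer and $0<\delta\le1$. A \textit{rush arc} set at time $c$, with tolerance $\delta$, is an arc $a$ of capacity $M$, where $\omega(3/M)\le\delta$, together with a new \textit{background} O-D pair. This pair has demand $2RM+2$ and scheduled departure $c-1$. Its origin and destination are new nodes, attached by three connectors:
\begin{itemize}
\item one of length $1$ from the origin to the tail of $a$;
\item one of length $T_A-c-1$ from the head of $a$ to the destination;
\item a bypass of length $T_A-c+V_0$ from the tail of $a$ to the destination.
\end{itemize}

\begin{lemma}\label{lemrush}
Suppose the background pair has only these two paths, and other traffic on $a$ has volume at most $1$. Then
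\begin{align}
\tau_a(t)&\ge c+2&&\text{for }t\ge c,\label{r1}\\
\tau_a(t)&\le t+1+\delta&&\text{for }t\le c-R-1,\label{r2}\\
\tau_a(t)&\le\max\{t,c+R+1\}+1+\delta&&\text{for all }t.\label{r3}
\end{align}
\end{lemma}
\begin{proof}
On the bypass, $x+V_0\le y\le x+V_0+2$. Every bypass trip thus has reduced cost at least $V_0$, and taking $x=-V_0$ shows $\hat v\le V_0+\psi(2)$.

On the path through $a$ we have $y\ge x$, so both $\mathcal F(y)$ and $\mathcal F(x)=\psi(x)-x$ are at most the reduced cost. A cheap trip on this path therefore has $-R\le x\le y\le R$. It enters $a$ no earlier than $c-R$ and leaves during $[c+1-R,c+1+R]$. Such trips carry volume at most $2RM$, by Lemma \ref{lembasic}(a). The demand exceeds $2RM+\eps$, so some bypass trip is cheap. Hence $\hat v\ge V_0-1$.

The trip through $a$ with $x=-1$ enters $a$ by time $c$, so it has $y\le\tau_a(c)-c$. Therefore
\[
\psi\big(\tau_a(c)-c\big)+1\ \ge\ V_0-1\ \ge\ \psi(2)+1,
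\]
which gives \eqref{r1}.

By time $c-R-1$, volume at most $1+\eps$ has entered $a$. Lemma \ref{lembasic}(c) gives \eqref{r2}.

Finally, let $s^*=\sup\{s:\tau_a(s)\le c+R+1\}$, which is finite. Every cheap background trip through $a$ enters by $s^*$. Choose $s<s^*$ with $U_a(s^*)-U_a(s)\le1$. Then $\tau_a(s)\le c+R+1$, and $U_a(t)-U_a(s)\le3$ for all $t>s$. Now \textbf{A3} gives \eqref{r3} for $t>s$, and monotonicity gives it for $t\le s$.
\end{proof}

For integers $c<c'$ and $n=c'-c$, the \textit{sweep} $S[c,c']$ is a chain of $n$ rush arcs with tolerance $1/n$, set at the times $c,c+2,\ldots,c+2(n-1)$. A sweep moves a range of entry times forward into a window whose width does not depend on $n$.

\begin{lemma}\label{lemsweep}
Assume Lemma \ref{lemrush} applies to each arc of $S[c,c']$. Write the exit time as $\sigma(t)+n$, where $t$ is the entry time. Then $\sigma(t)\ge t$, and
\[
\sigma(t)\ge c'\ \text{ if }t\ge c,\qquad
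\sigma(t)\le t+1\ \text{ if }t\le c-w+1,\qquad
\sigma(t)\le c'+w\ \text{ if }t\le c'+2.
\]
\end{lemma}
\begin{proof}
Let $\sigma_i+i$ be the time at which $i$ arcs have been crossed, so that $\sigma_0=t$ and $\sigma_n=\sigma(t)$. The sequence $\sigma_i$ is nondecreasing. By \eqref{r1}, $\sigma_i\ge c+i$ implies $\sigma_{i+1}\ge c+i+1$. By \eqref{r2}, $\sigma_i\le c-R-1$ implies $\sigma_{i+1}\le\sigma_i+1/n$. By \eqref{r3}, $\sigma_{i+1}\le\max\{\sigma_i,c'+R\}+1/n$. The three claims follow by induction.
\end{proof}

Each piece of a route will have scheduled entry and exit times. The \textit{lateness} of a trip is its actual time minus the scheduled time, and may be negative. A single arc has scheduled duration $1$. A connector has scheduled duration equal to its length, so it adds between $0$ and $1$ to lateness. We use three further pieces, which depend on integers $H\ge2$ and $L\ge w+2$. Below, $\xi$ and $\xi'$ denote lateness on entry and on exit.

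A \textit{holding section} with scheduled entry $\theta$ is the sweep $S[\theta,\theta+H]$, with scheduled exit $\theta+2H$. By Lemma \ref{lemsweep},
\begin{equation}\label{hold}
\xi'\ge\xi-H,\qquad\xi\ge0\Rightarrow\xi'\ge0,\qquad\xi\le H\Rightarrow\xi'\le w.
\end{equation}

An \textit{entry section} with scheduled entry $\theta$ consists of a connector of length $1$, then $S[\theta'+w,\theta'+L]$, then $S[\theta''-L,\theta'']$. Here $\theta'=\theta+1$ and $\theta''=\theta'+L-w$ are the scheduled entries into the two sweeps. The scheduled duration is the number of arcs, $E=2L-w+1$. Lemma \ref{lemsweep} gives
\begin{equation}\label{entry}
\xi'\ge\xi,\qquad\xi\ge-L\Rightarrow\xi'\ge0,\qquad\xi\ge w\Rightarrow\xi'\ge L,\qquad\xi\le0\Rightarrow\xi'\le w.
\end{equation}
For the last implication, lateness is at most $1$ after the connector and at most $2$ after the first sweep.

The \textit{exit arc} of a pair $\kappa$ is a final arc used only by that pair, with capacity $Q_\kappa\Delta/(8(w+1))$. It adds at most $e\doteq\omega(8(w+1)/\Delta)$ to lateness.

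\subsection{The network of a switching system}\label{secnet}

Fix a margin $\Gamma\ge1$. Choose the following constants in the order listed, with $H,V,k,L$ positive integers and $m,\nu$ positive rationals.
\begin{enumerate}
\item Put $\mu=1/(12(w+2))$. Take $m\le1$ with $\omega(2m/\mu)\le1$, and $H\ge w+1+\omega(2/\mu)$.
\item Put $K_0=\psi(w+4+e)$. Take $V>K_0+\Gamma+w$, and put $K_1=\psi(V+w+2+e)$.
\item Take $\nu$ with $m/(2\nu)>K_1+2w+3$, and then $k$ with $\omega(2/(k\nu))\le1$.
\item Put $\eps_0=\min\{m/8,1/(2k)\}$ and $K=\psi\big(V+w+3+e+\omega(2/\mu)+\omega(3/\nu)\big)$.
\item Take $R'>0$ such that $\mathcal F(y)\le K+1+kH$ implies $|y|\le R'$. Take $L>R'+K+kH+w+1$.
\end{enumerate}
These depend only on $\omega$, $\mathcal F$ and $\Gamma$. Define the times
\[
\theta_l=E+1+(l-1)(2H+1),\qquad\Theta=\theta_{k+1},\qquad T_A=\Theta+w+5.
\]

\noindent\textbf{Choosers.} Each chooser $j$ becomes an O-D pair with demand $1$ and scheduled departure $0$. An entry section leads from its origin to a fork, where the two branches begin. They meet again at a join, and an exit arc leads from there to the destination.

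Each branch $r$ starts with a connector of length $1$. If $r$ belongs to some set $I(i)$, then $k$ blocks follow. Block $l$ consists of a \textit{sensor} arc $(r,l)$ of capacity $\mu$, with scheduled entry $\theta_l$, and a holding section. The branches then finish as follows.
\begin{itemize}
\item The main road splits into $k$ parallel routes. Route $l$ consists of a connector, a \textit{lane} $(j,l)$, and a connector of length $1$ to the join. The lane is one arc of capacity $\nu$, with scheduled entry $\Theta+w+2$. The join is thus scheduled at $T_A-1$.
\item The detour ends with a connector scheduled to reach the join at $T_A-1+V$. Relative to $T_A$, this adds $V$ to the lateness of a trip.
\end{itemize}

\noindent\textbf{Messengers.} For each chooser $j$, each $r\in I(j)$ and each $l\le k$, we add an O-D pair of demand $m$, called messenger $(r,l)$. It has a new origin and destination, and its route is
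\[
\text{entry section}\to\text{sensor }(r,l)\to\text{connector}\to\text{lane }(j,l)\to\text{connector}\to\text{exit arc}.
\]
It is scheduled to depart at $\theta_l+w+1-E$, enter the sensor at $\theta_l+w+1$, enter the lane at $\Theta$, and arrive at $T_A$.

Connector lengths not stated are determined by the schedule, and are positive integers. Every rush arc is set no later than $T_A-2$. Choosers and messengers share only sensors and lanes.

A messenger is thus scheduled just behind the traffic on $r$ at the sensor, and just ahead of chooser $j$ at the lane. If $r$ is empty, its $k$ messengers obstruct all lanes of $j$. If $r$ is busy, they are held up and reach the lanes too late to do so.

\subsection{Equilibria of the constructed network}\label{secreal}

Let $z_r$ be the volume that a chooser sends along its branch $r$, so that $z_{j^+}+z_{j^-}=1$. Call $j$ \textit{open} if none of its detour trips is cheap and $\hat v_j\le K_0$. Call $j$ \textit{blocked} if none of its main road trips is cheap and $\hat v_j\ge K_0+\Gamma$. In an $\eps$-DUE, an open chooser has $z_{j^-}\le\eps$ and a blocked one has $z_{j^+}\le\eps$.

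\begin{theorem}\label{thmreal}\textbf{(Realization of switching systems)}
The network of a switching system with $N$ choosers has $O(N)$ arcs and paths. Its capacities and demands come from a finite set independent of the system. For $0\le\eps\le\eps_0$, the following hold.
\begin{itemize}
\item[(a)] Consider any $\eps$-DUE under any $\omega$-admissible loading. If $z_r\ge1/2$ for all $r\in I(j)$, then $j$ is open. If $z_r\le\eps_0$ for some $r\in I(j)$, then $j$ is blocked.
\item[(b)] Consider any $\omega$-admissible, $\eps$-solvable link model. For every pure solution there is an $\eps$-DUE in which the choosers use only the selected branches.
\end{itemize}
\end{theorem}
\begin{proof}
We proceed in five parts.

\medskip
\noindent\textbf{Part 1.} We check that there are no unintended paths. Background connectors start at a source or end at a sink, so choosers and messengers cannot use them. The remaining graph runs from entry sections through branches and lanes to destinations, and is acyclic. No branch can be reached from the sensors of another branch, except at or after its lanes. From a lane one can reach no sensor and no other lane.

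The destination of chooser $j$ is reached only through its detour or its lanes. Its lanes are reached only from its own main road or from sensors of other choosers. The latter cannot be reached from the origin of $j$. So $j$ has exactly its $k+1$ intended paths.

The destination of messenger $(r,l)$, with $r\in I(j)$, is reached only through lane $(j,l)$. That lane is reached from the main road of $j$ or from a sensor $(r',l)$ with $r'\in I(j)$. Of these, the messenger can reach only sensor $(r,l)$, and in only one way. So it has one path.

A third path for a background pair would leave the tail of its rush arc, and enter the head, along other arcs of the remaining graph. The rush arc would then lead from the head of a sensor to the tail of a sensor, which $H\ge2$ excludes.

Hence Lemma \ref{lemrush} applies to every rush arc. A sensor carries volume at most $2$ and a lane at most $3$. Each chooser contributes a bounded number of arcs and paths, of finitely many types.

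\medskip
\noindent\textbf{Part 2.} We show that most travelers keep to the schedule. Consider a chooser trip with $x\le0$. By \eqref{entry}, its lateness after the first connector of its branch is at most $w+1$. A sensor raises this to at most $H$, and the holding section brings it back to at most $w$. So its lateness is at most $w+1$ on entering each sensor, and at most $w+2$ on entering a lane. On the detour, $y\le V+w+2+e$. A messenger trip with $x\le0$ enters its sensor with lateness at most $w$.

Adding the largest possible remaining delays shows that every chooser or messenger trip with $x=0$ has reduced cost at most $K$. A cheap trip of such a pair therefore satisfies
\[
y-x+\mathcal F(y)\le K+1.
\]
Only holding sections reduce lateness, so $y\ge x-kH$. It follows that $|y|\le R'$ and $x\ge-R'-K-1\ge-L$. If $x\ge w$, then \eqref{entry} and \eqref{hold} would give $y\ge L-kH>R'$. Thus
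\begin{equation}\label{cheap}
\text{every cheap trip has }x<w\text{, and has lateness}\ge0\text{ after its entry section.}
\end{equation}
The second assertion holds between all later pieces of the route, by \eqref{entry} and \eqref{hold}.

Call a trip \textit{punctual} if it is cheap and $x\le0$. By Lemma \ref{lembasic}(d), cheap trips with $0<x<w$ carry volume at most $Q_\kappa/8$. Also $\eps\le Q_\kappa/8$. Hence each chooser or messenger sends at most a quarter of its demand on trips that are not punctual.

\medskip
\noindent\textbf{Part 3.} We determine when messenger $(r,l)$ reaches its lane.

Suppose $z_r\ge1/2$. Punctual chooser trips on $r$ carry volume at least $1/4$ and enter the sensor during $[\theta_l,\theta_l+w+1]$. By \eqref{cheap}, a cheap messenger trip enters no earlier than $\theta_l+w+1$. By Lemma \ref{lembasic}(b), it leaves no earlier than $\theta_l+1+3(w+2)$. Its lateness is then at least $2w+5$, so
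\begin{equation}\label{late}
z_r\ge1/2\ \Longrightarrow\ \text{no cheap messenger trip enters the lane before }\Theta+2w+5.
\end{equation}

Suppose instead $z_r\le\eps_0$. The sensor carries volume at most $2m$, so it adds at most $1$ to lateness. The connector adds at most $1$ more. Considering the punctual messenger trips, we obtain
\begin{equation}\label{early}
z_r\le\eps_0\ \Longrightarrow\ \text{volume at least }m/2\text{ enters the lane during }[\Theta,\Theta+w+2].
\end{equation}

\medskip
\noindent\textbf{Part 4.} We prove (a). Let $z_r\ge1/2$ for all $r\in I(j)$. Some lane receives volume at most $1/k$ from $j$. The trip of $j$ through that lane with $x=0$ enters it by $\Theta+2w+4$. By \eqref{late}, the volume that has entered by then is at most $1/k+2\eps\le2/k$. The lane therefore adds at most $1$ to the lateness of this trip. Hence $y\le w+4+e$ and $\hat v_j\le K_0$.

By \eqref{cheap}, any cheap detour trip has $y\ge V$ and $x<w$, so
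\begin{equation}\label{detour}
\psi(y)-x>V-w>K_0+\Gamma.
\end{equation}
As $\Gamma\ge1$, no detour trip is cheap, and $j$ is open.

Now let $z_r\le\eps_0$ for some $r\in I(j)$. The detour trip with $x=0$ shows $\hat v_j\le K_1$. A cheap main road trip would enter its lane no earlier than $\Theta+w+2$. By \eqref{early} and Lemma \ref{lembasic}(b), it would leave no earlier than $\Theta+1+m/(2\nu)$. Then $y\ge m/(2\nu)-w-2$, and
\[
\psi(y)-x>\frac{m}{2\nu}-2w-2>K_1+1,
\]
a contradiction. All cheap trips are thus on the detour, and \eqref{detour} gives $\hat v_j\ge K_0+\Gamma$. So $j$ is blocked.

\medskip
\noindent\textbf{Part 5.} We prove (b). Delete the first arc of every unselected branch. By Part 1, this removes exactly the chooser paths on those branches. Let $h$ be an $\eps$-DUE of the smaller network, and regard it as a flow on the full network. The exit time functions of the retained arcs are unchanged.

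For now, let $v_j$ be the infimum over the selected branch only. Call a trip on \textit{either} branch cheap if it costs at most $v_j+1$. Parts 2 and 3 remain valid, since they use $v_j$ only through \eqref{gap} and the bound $\hat v_j\le K$. If $j^+$ is selected, then $z_r=1$ for all $r\in I(j)$, and the first argument of Part 4 applies. If $j^-$ is selected, then $z_r=0$ for some $r\in I(j)$, and the second argument applies. In each case the trip used to bound $\hat v_j$ lies on the selected branch.

Thus no trip on an unselected branch is cheap. So $v_j$ is also the infimum over both branches, and $h$ is an $\eps$-DUE of the full network.
\end{proof}

\subsection{The impossibility theorem}

\begin{theorem}\label{thmmain}\textbf{(Arbitrary equilibrium sets)}
Let \textbf{A1} hold. For every modulus $\omega$, margin $\Gamma\ge1$ and nonempty set $\mathcal S\subset\{0,1\}^n$, there is a network with $n$ designated O-D pairs, each having a main road and a detour, with the following properties.
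\begin{itemize}
\item[(a)] In every DUE under every $\omega$-admissible loading, each designated pair uses only its main road (value $1$) or only its detour (value $0$). The resulting pattern belongs to $\mathcal S$.
\item[(b)] Under every solvable $\omega$-admissible link model, each pattern in $\mathcal S$ occurs in some DUE.
\item[(c)] The cost of a designated pair in any DUE where it has value $0$ exceeds its cost in any DUE where it has value $1$ by at least $\Gamma$.
\end{itemize}
In particular, no admissible link model has both a DUE and unique equilibrium costs on every network.
\end{theorem}
\begin{proof}
We design a switching system and apply Theorem \ref{thmreal} with $\eps=0$. Say that a chooser has value $1$ if it is open and $0$ if it is blocked.

First take three choosers with
\[
I(1)=\{2^+\},\qquad I(2)=\{1^+\},\qquad I(3)=\{1^-\}.
\]
If $z_{1^+}\ge1/2$, then $2$ is open, so $1$ is open, so $3$ is blocked. Otherwise $z_{1^-}>1/2$, and $3$ is open. Thus chooser $3$ has a value in every DUE, even when the other two split their demand. The pure solutions $\{1^+,2^+,3^-\}$ and $\{1^-,2^-,3^+\}$ give it both values.

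Next, suppose choosers $i$ and $i'$ have values. A new chooser whose set $I$ consists of one branch of each also has a value. It is the conjunction of their values, where naming a detour negates the corresponding input. Two new choosers with the sets $\{i^+\}$ and $\{i^-\}$ give a copy and a negated copy of $i$. We can therefore implement any Boolean circuit, with a linear number of choosers and with the sets $I(j)$ disjoint.

Take a circuit whose range is $\mathcal S$. Supply each input from its own copy of the three-chooser system, and designate $n$ distinct choosers that carry the outputs. In any DUE all inputs have values, and induction along the circuit gives (a). Every input vector extends to a pure solution of the whole system, which gives (b). Statement (c) follows from the definitions of open and blocked.
\end{proof}

\begin{remark}
This multiplicity does not come from a coincidence in the capacities. Build the network for the modulus $y\mapsto\omega(2y)$. An $\omega$-admissible link model then satisfies the required inequalities even after each capacity $M_a$ is replaced by any value in $[M_a/2,M_a]$.
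\end{remark}

The next result assumes only the norm continuity used by \cite{HFY}.

\begin{theorem}\label{thmminty}\textbf{(Failure of generalized monotonicity)}
Let \textbf{A1} hold. For every modulus $\omega$ there is one network with the following property. If an $\omega$-admissible link model is solvable, or has an $\mathcal L^2$-continuous delay operator on all networks, then on this network $\Psi$ is not quasimonotone and has no Minty solution.
\end{theorem}
\begin{proof}
Use two choosers with $I(1)=\{2^+\}$ and $I(2)=\{1^+\}$. Take $0<\eps\le\eps_0$ with $\eps|\mathcal W|\le1/4$. The model is $\eps$-solvable, by hypothesis or by Proposition \ref{propexist}(i). Theorem \ref{thmreal} gives an $\eps$-DUE $h^+$ in which both choosers are open and use only their main roads. It also gives an $\eps$-DUE $h^-$ in which both are blocked and use only their detours.

For $g,h\in\Lambda$, with $v_\kappa$ evaluated at $h$, the demand constraints give
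\[
\langle\Psi(h),g-h\rangle=\sum_{\kappa\in\mathcal W}\sum_{p\in\mathcal P_\kappa}\int_{t_0}^{t_f}\big(\Psi_p(t,h)-v_\kappa\big)\big(g_p(t)-h_p(t)\big)\,dt.
\]
The first factor is nonnegative, and exceeds $1$ on trips that are not cheap. Hence
\[
\langle\Psi(h^+),g-h^+\rangle\ge z_{1^-}(g)-\tfrac14,\qquad
\langle\Psi(h^-),g-h^-\rangle\ge z_{1^+}(g)-\tfrac14.
\]
The right sides sum to $1/2$, so no $g$ is a Minty solution. Taking $g=h^-$ in the first inequality and $g=h^+$ in the second makes both left sides positive. This contradicts quasimonotonicity.
\end{proof}

For the last result, an algorithm may return flows in any form from which path volumes can be computed in polynomial time, such as rational step functions.

\begin{theorem}\label{thmppad}\textbf{(Intractability)}
Let \textbf{A1} hold. For every modulus $\omega$ there is a constant $\eps_0>0$ such that finding an $\eps_0$-DUE is PPAD-hard under every $\omega$-admissible link model. If the model is solvable, it is also NP-hard to decide whether some DUE uses a given arc. The reductions depend on the model only through $\omega$.
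\end{theorem}
\begin{proof}
Take $\Gamma=1$. The constants of Section \ref{secnet} are then fixed, so the network of a switching system can be written down in polynomial time.

Given an instance as in Theorem \ref{thmpc}, make each node $u$ a chooser with branches named $u^0$ and $u^1$.
\begin{itemize}
\item For the output $u'$ of a NOT or NOR gate, the main road is $(u')^1$. The set $I(u')$ consists of the branches $u^0$ of the inputs $u$.
\item For a PURIFY gate with input $u$ and outputs $u',u''$, the main roads are $(u')^1$ and $(u'')^0$. We put $I(u')=\{u^1\}$ and $I(u'')=\{u^0\}$.
\end{itemize}
Each node is an input of one gate, so these sets are disjoint.

Given an $\eps_0$-DUE, assign $u$ the value $b\in\{0,1\}$ if $z_{u^{1-b}}\le\eps_0$, and $\bot$ if neither choice of $b$ qualifies. We check the gates with Theorem \ref{thmreal}(a).

If all inputs of a NOT or NOR gate are $0$, its output is open and has value $1$. If some input is $1$, its output is blocked and has value $0$. At a PURIFY gate, one of $z_{u^0},z_{u^1}$ is at least $1/2$, so one output is open and lies in $\{0,1\}$. If $u$ has value $1$, then $u'$ is open and $u''$ is blocked, so both have value $1$. If $u$ has value $0$, then $u'$ is blocked and $u''$ is open, so both have value $0$. We have solved the Pure-Circuit instance.

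For the second claim, apply the construction in the proof of Theorem \ref{thmmain} to a Boolean circuit with one output. Some DUE uses the first arc of the output's main road exactly when the circuit is satisfiable.
\end{proof}

\section{Conclusion}

FIFO and finite capacity bound equilibrium departure rates, and so lead to existence. Together with a return to free flow in light traffic, they also allow identical commuters to realize any switching system. Uniqueness, generalized monotonicity and, unless PPAD problems are solvable in polynomial time, efficient computation cannot be recovered on general networks by choosing a better link model within this class.

The networks used here are large and have many O-D pairs, and the choosers form a small share of their traffic. The theorems do not say how often these effects arise in practice, nor what happens with a single origin or destination. They do show that a general guarantee for an admissible model must restrict the network or the demand, or else change the behavioral assumptions.

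\end{document}
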